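# A short convergence proof for the accelerated Mann algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong and Yuan proved that their accelerated Mann algorithm converges weakly for every nonexpansive self-mapping of a Hilbert space that has a fixed point. They assumed the usual divergence condition on the relaxation parameters, summable momentum coefficients, and bounded residuals. We give a short, self-contained proof that needs only the first two assumptions. It follows the length of the broken line that joins an iterate to its image through the auxiliary point of the algorithm. One inequality for this length and one telescoping inequality replace the four estimates of the earlier argument. They also give an explicit bound on the residual. We include a short proof of the companion strong convergence theorem for the accelerated CQ algorithm on a bounded closed convex set.

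**Keywords:** nonexpansive mapping; Mann algorithm; CQ algorithm; momentum; weak convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space. A self-mapping $T$ of a nonempty closed convex set $C\subset H$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $\mathrm{Fix}(T)$ for its set of fixed points.

**Problem 1.1** Given a nonexpansive $T$ with $\mathrm{Fix}(T)\ne\emptyset$, construct a sequence that converges to a point of $\mathrm{Fix}(T)$.

The classical solution is the averaging method of Mann [1] and Krasnosel'skii [2]. Following the treatment of the Halpern algorithm by Sakurai and Iiduka [3], Dong and Yuan [4] equipped this method with a search direction of conjugate gradient type. Their main result [4, Theorem 3.1] is weak convergence of the resulting algorithm, for $C=H$, under conditions (C1)–(C3) recalled in Section 3. They also proved strong convergence of a corresponding version of the CQ algorithm of Nakajo and Takahashi [5].

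The shortest route to their main theorem that we know from the literature regards the momentum term as an error. One bounds the search directions using (C3), concludes that the errors are summable, and applies the theorem of Combettes [6] on inexact Mann iterations (see also [7, 8]). That theorem contains nearly all the work. When its usual proof is written out, one recovers essentially the argument of [4].

Here we use the fact that the error at one step is a known multiple of the preceding search direction. This gives a closed recursion for a single length $L_n$, which controls the directions, the errors and the residuals together. Condition (C3) becomes a consequence of (C2). We invoke no convergence theorem for iterations and no lemma on perturbed monotone sequences.

Several ingredients are old. Lemma 3.1 extends the classical observation that the residuals of the exact Mann algorithm do not increase (see Ishikawa [9]). Products of the form $\prod(1+2\beta_k)$ were used by Hanjing and Suantai [10] to bound the iterates of inertial methods. Adding the tail of the error series to a distance is a standard device, used for example in the proof of [8, Theorem 2.4]. The final passage to weak convergence is Opial's [11]. Our contribution is the recursion for $L_n$, together with the use of one inequality both to make the distances converge and to force $L_n$ to be small. Section 5 compares the proofs step by step.

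## 2 Mathematical preliminaries

### 2.1 The Mann algorithm and its acceleration

The Mann algorithm is
$$x_{n+1}=a_nx_n+(1-a_n)Tx_n,\qquad a_n\in[0,1].$$
It solves Problem 1.1 in the weak topology when $\sum a_n(1-a_n)=\infty$ [12, 13]. The acceleration in [4] replaces $Tx_n$ by a point $y_n$, obtained by adding to $Tx_n$ a multiple of the preceding search direction. The new iterate then lies on the segment $[x_n,y_n]$, and both of our estimates are made on this segment.

### 2.2 Some lemmas

We write $\rightharpoonup$ for weak convergence. We use the following textbook facts (see [14]).

**Lemma 2.1**

(i) *For $x,y\in H$ and $a\in[0,1]$,*
$$\|ax+(1-a)y\|^2+a(1-a)\|x-y\|^2=a\|x\|^2+(1-a)\|y\|^2 .$$

(ii) *A bounded sequence in a closed convex set has a subsequence converging weakly to a point of that set. If it has only one such weak cluster point, it converges weakly to that point.*

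(iii) *If $x_n\rightharpoonup u$, then $\|u\|\le\liminf\|x_n\|$.*

(iv) *If $S$ is nonempty, closed and convex, each $x\in H$ has a unique nearest point $P_Sx$ in $S$, and $\langle P_Sx-z,\,x-P_Sx\rangle\ge0$ for all $z\in S$.*

Parts (iii) and (iv) are needed only in Section 4. The next lemma consists of the demiclosedness principle and Opial's argument [11, 15]. We prove it for completeness.

**Lemma 2.2** *Let $T:C\to C$ be nonexpansive, and let $\{x_n\}\subset C$ be bounded with $\|x_n-Tx_n\|\to0$. Then every weak cluster point of $\{x_n\}$ is fixed by $T$. If moreover $\lim\|x_n-p\|$ exists for every $p\in\mathrm{Fix}(T)$, then $\{x_n\}$ converges weakly to a fixed point.*

*Proof* If $x_{n_j}\rightharpoonup u$, then for every $w\in H$,
$$\|x_{n_j}-w\|^2-\|x_{n_j}-u\|^2=\|u-w\|^2+2\langle x_{n_j}-u,u-w\rangle\to\|u-w\|^2. \tag{1}$$
For $w=Tu$ the limit is at most $0$, because $\|x_n-Tu\|\le\|x_n-Tx_n\|+\|x_n-u\|$. Hence $Tu=u$.

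Under the additional hypothesis, let $u$ and $w$ be weak cluster points. Both are fixed, so $\|x_n-w\|^2-\|x_n-u\|^2$ converges. Its limit is $\|u-w\|^2$ by (1), and it is $-\|u-w\|^2$ by (1) with $u$ and $w$ exchanged. Thus $u=w$. □

## 3 The accelerated Mann algorithm

In this section $T:H\to H$ is nonexpansive.

**Algorithm 3.1** (Dong and Yuan [4]) The data are $x_0\in H$, $\lambda>0$, $\mu\in(0,1]$, $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,\infty)$. Starting from $d_0=(Tx_0-x_0)/\lambda$, iterate
$$\begin{cases} d_{n+1}=\frac1\lambda(Tx_n-x_n)+\beta_nd_n,\\ y_n=x_n+\lambda d_{n+1},\\ x_{n+1}=\mu\alpha_nx_n+(1-\mu\alpha_n)y_n.\end{cases}\tag{2}$$

**Assumption 3.1** With $c_n:=\mu\alpha_n(1-\mu\alpha_n)$,

(C1) $\sum_{n=0}^\infty c_n=\infty$;

(C2) $\sum_{n=0}^\infty\beta_n<\infty$.

The third assumption of [4], (C3), is that $\{Tx_n-x_n\}$ is bounded. We do not make it.

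Put
$$s_n:=\|x_n-y_n\|,\qquad e_n:=\|y_n-Tx_n\|,\qquad L_n:=s_n+e_n .$$
Thus $L_n$ is the length of the broken line from $x_n$ through $y_n$ to $Tx_n$, and $\|x_n-Tx_n\|\le L_n$. By (2), $y_{n+1}-Tx_{n+1}=\lambda\beta_{n+1}d_{n+1}=\beta_{n+1}(y_n-x_n)$, so
$$e_{n+1}=\beta_{n+1}s_n\le\beta_{n+1}L_n. \tag{3}$$

**Lemma 3.1** *For all $n\ge0$,*
$$L_{n+1}\le(1+2\beta_{n+1})L_n. \tag{4}$$
*Consequently, if* (C2) *holds and $K:=\prod_{k\ge0}(1+2\beta_k)$, then $K<\infty$, $L_n\le KL_m$ whenever $n\ge m$, and $\sum e_n<\infty$.*

*Proof* Since $T$ is nonexpansive and $x_{n+1}\in[x_n,y_n]$,
$$\|x_{n+1}-Tx_{n+1}\|\le\|x_{n+1}-y_n\|+\|y_n-Tx_n\|+\|x_n-x_{n+1}\|=L_n .$$
Hence $s_{n+1}\le L_n+e_{n+1}$, that is, $L_{n+1}\le L_n+2e_{n+1}$. Now (3) gives (4). Under (C2) we have $K\le\exp(2\sum\beta_k)<\infty$. Iterating (4) gives $L_n\le KL_m$, and then $e_{n+1}\le KL_0\beta_{n+1}$ is summable. □

**Lemma 3.2** *Assume* (C2). *For $p\in\mathrm{Fix}(T)$, put $D_n:=\|x_n-p\|+\sum_{k\ge n}e_k$. Then*
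$$c_ns_n^2\le D_n^2-D_{n+1}^2\qquad(n\ge0). \tag{5}$$

*Proof* Write $\rho_n=\|x_n-p\|$. As $\|Tx_n-p\|\le\rho_n$, both $x_n$ and $y_n$ lie within distance $\rho_n+e_n$ of $p$. Lemma 2.1(i), applied to $x_n-p$ and $y_n-p$, therefore gives
$$0\le c_ns_n^2\le(\rho_n+e_n)^2-\rho_{n+1}^2 .$$
If $A\ge B\ge0$, adding the same nonnegative number to $A$ and $B$ does not decrease $A^2-B^2$. Add $\sum_{k>n}e_k$ to $A=\rho_n+e_n$ and to $B=\rho_{n+1}$. □

**Theorem 3.1** *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Under* (C1) *and* (C2), *the sequence $\{x_n\}$ of Algorithm* 3.1 *converges weakly to a fixed point of $T$.*

*Proof* Let $p\in\mathrm{Fix}(T)$. By (5), $\{D_n\}$ is nonincreasing. The tails of $\sum e_k$ tend to $0$, so $\lim\|x_n-p\|$ exists and $\{x_n\}$ is bounded.

Summing (5) gives $\sum c_ns_n^2\le D_0^2$, so $\liminf s_n=0$ by (C1). Since $e_n\to0$, we get $\inf_mL_m=0$. By Lemma 3.1,
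$$\limsup_{n}\|x_n-Tx_n\|\le\limsup_n L_n\le K\inf_mL_m=0 .$$
Lemma 2.2 completes the proof. □

This proves [4, Theorem 3.1] without (C3). In fact Lemma 3.1 shows that (C2) implies (C3), even when $T$ has no fixed point.

The same two lemmas give a rate, which is not needed for the theorem.

**Corollary 3.1** *Let $T:H\to H$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and assume* (C2). *Then Algorithm* 3.1 *satisfies*
$$\|x_n-Tx_n\|\le\frac{K^3\operatorname{dist}(x_0,\mathrm{Fix}(T))}{\sqrt{c_0+\dots+c_n}}\qquad(n\ge0).$$

*Proof* Let $p\in\mathrm{Fix}(T)$, $\rho=\|x_0-p\|$ and $r=\|x_0-Tx_0\|\le2\rho$. Put $K_n=\prod_{k<n}(1+2\beta_k)$, with $K_0=1$. The choice of $d_0$ gives $e_0=\beta_0r$ and $L_0=K_1r$. By (4) and (3),
$$L_n\le K_{n+1}r,\qquad e_n\le\beta_nK_nr=\tfrac r2(K_{n+1}-K_n).$$
Hence $\sum e_k\le(K-1)\rho$ and $D_0\le K\rho$. Lemma 3.1, Minkowski's inequality, (5) and $c_k\le1$ now yield
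$$L_n\Big(\sum_{k\le n}c_k\Big)^{1/2}\le K\Big(\sum_{k\le n}c_kL_k^2\Big)^{1/2}\le K\Big(D_0+\sum_{k\ge0} e_k\Big)\le K(2K-1)\rho\le K^3\rho .$$
Take the infimum over $p$. □

For $\beta_n\equiv0$ we have $K=1$, and this is Vaisman's Hilbert space bound for the Mann algorithm, presented in [16].

## 4 The accelerated CQ algorithm

We now treat the second theorem of [4]. The plan is that of Nakajo and Takahashi [5], and we claim no new idea for it. The proof is arranged around one inequality, (8), which is used three times.

**Theorem 4.1** *Let $C\subset H$ be bounded, closed and convex, with diameter $M$, and let $T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$. Let $\lambda>0$, $0<\alpha_n\le a<1$ and $\beta_n\ge0$. Starting from $x_0\in C$ and $d_0=(Tx_0-x_0)/\lambda$, define $d_{n+1}$ and $y_n$ as in* (2), *and set*
$$\begin{cases} z_n=\alpha_nx_n+(1-\alpha_n)y_n,\\ C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\ Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{6}$$
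*Suppose that, with $e_n=\|y_n-Tx_n\|=\lambda\beta_n\|d_n\|$, the tolerances are chosen so that*
$$\theta_n\ge e_n(e_n+2M)\quad\text{and}\quad\theta_n\to0. \tag{7}$$
*Then $\{x_n\}$ is well defined and converges in norm to $P_{\mathrm{Fix}(T)}x_0$.*

*Proof* The sets $C_n$ and $Q_n$ are closed and convex, because their defining inequalities are affine in $z$. For $p\in\mathrm{Fix}(T)$ we have $\|z_n-p\|\le\|x_n-p\|+e_n$ and $\|x_n-p\|\le M$, so $p\in C_n$ by (7). Also $Q_0=C$. If $\mathrm{Fix}(T)\subset Q_n$, then $x_{n+1}$ exists and Lemma 2.1(iv) gives $\mathrm{Fix}(T)\subset Q_{n+1}$. So the sequence is well defined and $\mathrm{Fix}(T)\subset Q_n$ for all $n$.

The definition of $Q_n$ gives
$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2\qquad(z\in Q_n). \tag{8}$$

First take $z=x_{n+1}$. This shows that $\|x_n-x_0\|$ is nondecreasing, with a limit $\ell\le M$, and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, also $z_n-x_{n+1}\to0$. Therefore
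$$\|x_n-Tx_n\|\le\frac{\|x_n-z_n\|}{1-a}+e_n\to0,$$
where we used $e_n^2\le\theta_n$.

Next let $u$ be a weak cluster point of $\{x_n\}$. It is fixed by Lemma 2.2, and $\|u-x_0\|\le\ell$ by Lemma 2.1(iii). Taking $z=u$ in (8) shows that $x_n\to u$.

Finally, take $z=p\in\mathrm{Fix}(T)$ and let $n\to\infty$. We obtain $\|p-u\|^2+\|u-x_0\|^2\le\|p-x_0\|^2$, so $u$ is the unique fixed point nearest to $x_0$. □

**Remark 4.1** This contains [4, Theorem 4.1], with $d_0$ understood as in Algorithm 3.1. In that theorem $\beta_n\to0$, the index $n_0$ satisfies $\beta_n\le1/2$ for $n\ge n_0$, and
$$\theta_n=\lambda\beta_nB(\lambda\beta_nB+2M),\qquad B=\max\{\|d_1\|,\dots,\|d_{n_0}\|,2M/\lambda\}.$$
We have $\|d_0\|\le M/\lambda$, and $\|d_{n+1}\|\le M/\lambda+\|d_n\|/2$ for $n\ge n_0$. By induction $\|d_n\|\le B$ for all $n$, which gives (7).

## 5 Comparison with the earlier argument

Table 1 lists what each proof of Theorem 3.1 does before the common last step, Lemma 2.2. The route through inexact Mann iterations has the same first row as [4] and moves the other three rows into the quoted theorem.

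**Table 1** Steps in the proof of weak convergence

| Task | Proof in [4] | Present proof |
|---|---|---|
| Summability of the momentum terms | Induction on $\Vert d_n\Vert$, using (C3), a threshold index and a constant $M_1$ | Inequality (4) |
| Passage from $\liminf$ to $\lim$ for the residual | A separate residual recursion and a lemma on perturbed monotone sequences | Inequality (4) |
| Convergence of $\Vert x_n-p\Vert$ | A distance recursion and the same lemma | Inequality (5) |
| Vanishing $\liminf$ of the residual | A second, squared distance recursion, with cross terms bounded by a constant $M_2$ | Inequality (5) |

There are two reasons for the saving. First, the recursion for the residual alone has an additive error that must be bounded beforehand, whereas the recursion for $L_n$ involves only $L_n$. Second, Lemma 2.1(i) is applied to the segment $[x_n,y_n]$, which contains $x_{n+1}$, rather than to $[x_n,Tx_n]$. The error then stays inside one square and is absorbed by $D_n$, so no cross term has to be estimated.

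## 6 Concluding remarks

For a nonexpansive mapping of $H$ with a fixed point, weak convergence of the accelerated Mann algorithm under (C1) and (C2) follows from inequalities (4) and (5) and Opial's argument. The boundedness assumption (C3) is redundant. The residual obeys the classical Mann bound up to the factor $K^3$. This shows that summable momentum preserves the order of that bound, but it does not show that momentum speeds up convergence. The choice $\beta_n=1/(n+1)$ in the experiments of [4] violates (C2), so it is covered neither by the weak convergence theorem there nor by ours.
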